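\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\def\QED{\mbox{\rule[0pt]{1.3ex}{1.3ex}}}
\newenvironment{pf}{\quad{\it Proof.\,}}{\hfill\QED\par}
\newenvironment{pfof}[1]{{\it Proof of #1:\,}}{\hfill\QED\par}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\one}{{\boldsymbol 1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}[1]{\mathrm{diag}\{#1\}}

\begin{document}
\title{Block-Diagonal Lyapunov Functions for Arbitrarily Wired Networks and the Necessity of Positivity, Reciprocity or Passivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For positive systems, symmetric systems and power-preserving interconnections of damped passive systems, nothing is lost by seeking a block-diagonal solution to the Lyapunov inequality. In this paper, we prove a converse. We consider all networks built from a finite library of stable linear subsystems and links, with arbitrary topology, nonnegative link weights and time scales. If every stable network admits a block-diagonal solution, then stability is decided exactly by a comparison matrix, which is extracted from the static gains and is a direct sum of cone-monotone and symmetrisable parts. If, in addition, no network is unstable, then every irreducible factor of the library is passive. For irreducible libraries in which like subsystems can be coupled state by state, the classification is complete: block-diagonal solutions are non-conservative at every level of added damping if and only if the library is monotone, reciprocal or passive. In the same setting, the decoupled inequalities of block diagonal dominance are non-conservative only for monotone libraries. Examples show that neither of the two extra assumptions can be dropped from the classification.
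\end{abstract}

\section{Introduction}
A block-diagonal solution to the Lyapunov inequality assigns one storage function to each subsystem of a network, which simplifies both analysis and decentralised design. A stable network need not have such a solution, but there are three classical situations in which it does. The network may be positive~\cite{BP,Rantzer}, it may be reciprocal (that is, symmetric in suitable local coordinates), or it may consist of damped passive subsystems joined by power-preserving links~\cite{Willems}. Sootla, Zheng and Papachristodoulou~\cite{SZP17} extended the reach of the first situation. They bounded a block partitioned matrix by a positive comparison matrix, and obtained block-diagonal solutions from a set of decoupled linear matrix inequalities (LMIs). These conditions are only sufficient, and their conservatism is left open in~\cite{SZP19}. Furieri et al.~\cite{Furieri} ask which further classes of systems have the property that stability is equivalent to the existence of a separable Lyapunov function.

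We address this question for classes closed under rewiring. Such a class is generated by a library of stable subsystems and links, which may be joined along any graph, with any nonnegative link weights and any time scales. We call a finite library \emph{separable} if each of its stable networks admits a block-diagonal solution. Our results say that separability always rests on the three classical mechanisms.
\begin{itemize}
\item Every separable library has an \emph{exact} comparison matrix, composed of reciprocal parts and of parts that are monotone with respect to a cone (Theorem~\ref{thm:comp}). If no network is unstable, then the irreducible factors of a separable library are passive (Proposition~\ref{prop:passive}). No further assumptions are needed here.
\item Suppose that the library is irreducible and that subsystems with non-scalar dynamics can be coupled to their own copies state by state. Then it is separable at every positive level of added damping if and only if it is monotone, reciprocal or passive (Theorem~\ref{thm:class}).
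\item Under the same assumptions, the LMIs of~\cite{SZP17} are necessary for stability at every such level if and only if the library is monotone (Theorem~\ref{thm:lmi}).
\end{itemize}
Theorem~\ref{thm:comp} is in fact independent of Lyapunov functions. It characterises the libraries whose stable networks survive uniform weakening of the links, changes of time scales and the unplugging of a subsystem. It therefore limits every stability certificate that guarantees these three properties.

Earlier work has mainly supplied sufficient conditions. Structured Lyapunov functions for systems with an invariant symmetric or self-dual cone are constructed in~\cite{Dalin,Vladu,Mason}. Converse results are available for passivity~\cite{KvdS} and for neutral supply rates on acyclic networks~\cite{JN}, but they do not classify the classes on which a test is exact. In matrix theory, monotonicity of an extreme real eigenvalue over principal submatrices was singled out in~\cite{ES} as a common feature of Hermitian matrices and $M$-matrices. Our proof shows that, in a class closed under rewiring, this feature can only come from block versions of these two families. We borrow the idea of weakly attached auxiliary networks from the perturbative gadgets used to classify local Hamiltonians~\cite{CM}, and we use the Gelfand--Naimark--Segal construction to produce an inner product. Common invariant cones of matrix families are studied in~\cite{Protasov}.

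Section~\ref{s:prel} sets up the problem. We define the comparison matrix in Subsection~\ref{ss:comp} and prove that it is exact in Subsection~\ref{ss:exact}. The classification is derived in Subsection~\ref{ss:class} and applied to decoupled tests in Subsection~\ref{ss:lmi}. Examples and conclusions follow in Sections~\ref{s:ex} and~\ref{s:con}. Three auxiliary proofs are deferred to the Appendix.

\emph{Notation.} We write $X^\ast$ for the transpose, $\imath$ for the imaginary unit, and $\succ$, $\succeq$ for the semidefinite order. The number $\nu(X)$ is the largest positive eigenvalue of $X$, or zero if there is none. The function $\nu$ is upper semicontinuous. An empty matrix counts as Hurwitz. A cone is \emph{proper} if it is closed, convex, contains no line and has nonempty interior. Its dual cone is $K^\vee$. The symbol $\oint$ includes the factor $1/(2\pi\imath)$.

\section{Preliminaries and Problem Formulation}\label{s:prel}
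Consider $\dot x=Ax$, where $A$ has blocks $A_{ij}$, $i,j=1,\dots,n$, according to a partition $\alpha$. As in~\cite{SZP17}, $A$ is \emph{$\alpha$-diagonally stable} if some $P=\diag{P_1,\dots,P_n}\succ0$ satisfies
\begin{equation}\label{eq:lyap}
PA+A^\ast P\prec0.
\end{equation}
By~\cite[Theorem~1]{SZP17}, it suffices to find $P_i\succ0$ and symmetric $W_{ij}$, $V_{ij}$ with
\begin{equation}\label{eq:lmi}
\begin{gathered}
P_iA_{ii}+A_{ii}^\ast P_i+\sum_{j\ne i}(W_{ij}+V_{ji})\prec0,\\
\begin{pmatrix}W_{ij}&-P_iA_{ij}\\-A_{ij}^\ast P_i&V_{ij}\end{pmatrix}\succeq0,\quad j\ne i.
\end{gathered}
\end{equation}
A solution to~\eqref{eq:lmi} remains a solution if any off-diagonal block of $A$ is multiplied by a number in $[0,1]$.

We need the following facts on cones~\cite{BP,SV}.
\begin{prop}\label{prop:cones}
Let $K$ be a proper cone.

i) If $XK\subseteq K$, then the spectral radius of $X$ is an eigenvalue. If also $(Y-X)K\subseteq K$, then $\nu(X)\le\nu(Y)$.

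ii) We have $e^{tA}K\subseteq K$ for all $t\ge0$ if and only if $A$ is \emph{cross-positive}, that is, $f^\ast Ax\ge0$ whenever $x\in K$, $f\in K^\vee$ and $f^\ast x=0$. If such an $A$ is Hurwitz, then $d$ and $-Ad$ are interior to $K$ for some $d$.
\end{prop}

\begin{defn}
A \emph{library} $\cL$ consists of finitely many \emph{types} $\tau$, each with a Hurwitz matrix $D_\tau\in\R^{k_\tau\times k_\tau}$, and finitely many \emph{links}. A link from $\sigma$ to $\tau$ is a pair $(S,S')$ with $S\in\R^{k_\tau\times k_\sigma}$ and $S'\in\R^{k_\sigma\times k_\tau}$. The reversed pair $(S',S)$ is then a link from $\tau$ to $\sigma$.

A \emph{network} of $\cL$ is a partitioned matrix $A$, with any number of nodes $i$ of types $\tau(i)$, such that
\[
A_{ii}=w_iD_{\tau(i)},\qquad (A_{ij},A_{ji})=w_{ij}(S,S').
\]
Here $w_i>0$, and each pair of distinct nodes is either uncoupled or carries a link from $\tau(j)$ to $\tau(i)$ with a weight $w_{ij}=w_{ji}\ge0$. The library is \emph{separable} if all its Hurwitz networks are $\alpha$-diagonally stable.
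\end{defn}

One-way links are included by taking $S'=0$. We write $\cL_a$ for the library in which every $D_\tau$ is replaced by $D_\tau-aI$.

\begin{defn}\label{def:three}
In the following conditions, $(S,S')$ ranges over all links from $\sigma$ to $\tau$, for all types. A library is

i) \emph{monotone} if there are proper cones $K_\tau$ such that $D_\tau$ is cross-positive on $K_\tau$ and $SK_\sigma\subseteq K_\tau$;

ii) \emph{reciprocal} if there are $P_\tau\succ0$ such that $P_\tau D_\tau$ is symmetric and $P_\tau S=S'^\ast P_\sigma$;

iii) \emph{passive} if there are $P_\tau\succ0$ such that
\begin{equation}\label{eq:passive}
P_\tau D_\tau+D_\tau^\ast P_\tau\preceq0,\qquad P_\tau S+S'^\ast P_\sigma=0.
\end{equation}
\end{defn}

\begin{prop}\label{prop:suff}
Every Hurwitz network of a monotone library satisfies~\eqref{eq:lmi}. Monotone and reciprocal libraries are separable. If $\cL$ is passive, then $\cL_a$ is separable for all $a>0$.
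\end{prop}

A proof is included in the Appendix. Our subject is the converse, and to state it we must account for cascade structure. A family of subspaces $U_\tau\subseteq\R^{k_\tau}$ is \emph{invariant} if $D_\tau U_\tau\subseteq U_\tau$ and $SU_\sigma\subseteq U_\tau$ for all types and links. The library is \emph{irreducible} if the only invariant families are the zero family and the full one. In general, fix a maximal chain of invariant families. In bases adapted to it, all $D_\tau$ and $S$ are block triangular. Their diagonal blocks form irreducible libraries, which we call the \emph{factors} of $\cL$. A type may have dimension zero in a factor.

\section{Characterisation of Separable Libraries}
\subsection{The Comparison Matrix and its Properties}\label{ss:comp}
Let $R_\tau=-D_\tau^{-1}$. The \emph{static library} $\cL^{\rm st}$ has the same types as $\cL$, with $-I$ in place of $D_\tau$ and with the links $(R_\tau S,R_\sigma S')$. For a network $A$ of $\cL$, write $A=A_d+A_c$, where $A_d$ is the block-diagonal part, and set
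\[
A(t)=A_d+tA_c,\qquad J=-A_d^{-1}A_c.
\]
The Jacobi matrix $J$ has zero diagonal blocks, and its other blocks are $(w_{ij}/w_i)R_{\tau(i)}S$. It is therefore similar to a block triangular matrix with one diagonal block $J^f$ for each factor $f$ of $\cL^{\rm st}$.

\begin{defn}
The \emph{comparison matrix} $\cM(A)$ is the direct sum of the matrices $J^f-I$ over those factors $f$ of $\cL^{\rm st}$ that are monotone or reciprocal.
\end{defn}

If $f$ is monotone, then $J^f$ preserves a product of proper cones. If $f$ is reciprocal, then $\diag{w_iP_{\tau(i)}}J^f$ is symmetric. In both cases, $J^f-I$ is Hurwitz if and only if $\nu(J^f)<1$. Moreover, $\nu(J^f)$ cannot increase when a node is deleted, by Proposition~\ref{prop:cones} or by eigenvalue interlacing.

\begin{defn}
A library is \emph{robust} if, for each of its Hurwitz networks $A$, the following matrices are Hurwitz:

(R1) $A(t)$ for all $t\in[0,1]$;

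(R2) $TA$ for all $T=\diag{\theta_1I,\dots,\theta_nI}$ with $\theta_i>0$;

(R3) every network obtained from $A$ by deleting nodes.
\end{defn}

Separable libraries are robust. Indeed, let a block-diagonal $P$ solve~\eqref{eq:lyap}. Taking principal submatrices gives (R3) and shows that $P$ is a solution for $A_d$. Convexity then gives (R1), and $PT^{-1}$ is a solution for $TA$.

The next result says that a robust library can lose stability only at zero frequency. It is proved in the Appendix.

\begin{prop}\label{prop:dc}
Let $A$ be a network of a robust library and let $t\ge0$. Then $A(t)$ is Hurwitz if and only if $t\nu(J)<1$. In particular, $\nu(J)$ cannot increase when a node is deleted.
\end{prop}

\subsection{Exactness of the Comparison Matrix}\label{ss:exact}
Divide the factors of $\cL^{\rm st}$ into two groups, and let $J^+$ and $J^-$ be the corresponding direct sums of the matrices $J^f$. Let $V^f$ be the sum over all types of the state spaces of the factor $f$, and let $V$ be the direct sum of the $V^f$ in the second group. In this subsection, $(S,S')$ denotes a link of $\cL^{\rm st}$ acting on $V$ factor by factor, extended by zero to the other types.

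A \emph{path} of length $p\ge1$ is a sequence of links $(S_1,S_1'),\dots,(S_p,S_p')$, each starting at the type where the previous one ends. Its forward and backward gains are
\[
F=S_p\cdots S_1,\qquad F'=S_1'\cdots S_p'.
\]
For a finite family of paths with gains $(F_a,F_a')$ and coefficients $c_a\ge0$, put $F(c)=\sum_ac_aF_a$ and $F'(c)=\sum_ac_aF_a'$. We first turn the effect of plugging in one node into a quadratic inequality for these gains.

\begin{prop}\label{prop:gadget}
Let $\cL$ be robust and let $\nu(J^-)>\nu(J^+)$ for some network. Then there is a linear functional $\psi$ on the operators on $V$ such that $\psi(I)>0$ and
\begin{equation}\label{eq:psi}
\psi\bigl(F'(c)F(c)\bigr)\ge0
\end{equation}
for every finite family of paths of lengths at least two and all $c\ge0$. If, in addition, decreasing a link weight never destabilises a network, then the left-hand side of~\eqref{eq:psi} is nondecreasing in each $c_a$.
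\end{prop}
\begin{pf}
We may take all $w_i=1$, since replacing $w_{ij}$ by $w_{ij}/\sqrt{w_iw_j}$ and $w_i$ by $1$ changes each $J^f$ by a similarity.

\emph{Step 1: an extremal network.} Among the networks with $\nu(J^-)>\nu(J^+)$, choose one for which the algebraic multiplicity $r$ of $\nu(J^-)$ as an eigenvalue of $J^-$ is smallest. Call its Jacobi matrix $J_0$, and scale the weights so that $\nu(J_0^-)=1$. Let $G(s)=(sI-J_0^-)^{-1}$. Fix a closed disc centred at $1$ that contains neither $0$ nor any other eigenvalue of $J_0^-$. All integrals are taken over its boundary. The spectral projection $\Pi=\oint G(s)\,ds$ has trace $r$, so $\tr\Pi_{oo}>0$ for some node $o$. With $\tau=\tau(o)$, define
\[
\psi(X)=\tr(\Pi_{oo}X_{\tau\tau}),
\]
where $X_{\tau\tau}$ is the diagonal block of $X$ for the type $\tau$. Then $\psi(I)>0$. The number $\psi(F_b'F_a)$ vanishes unless both paths start at $\tau$ and end at the same type. It thus suffices to consider families of paths from $\tau$ to one type $\sigma$. Denote their lengths by $p_a$.

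\emph{Step 2: two larger networks.} For each path $a$, attach to $o$ a chain of $p_a-1$ new nodes, using the first $p_a-1$ links of the path with weight $t>0$. This gives a Jacobi matrix $J_t$. Then add one more node, of type $\sigma$, and join the end of chain $a$ to it by the last link of the path, with weight $\sqrt\eta\,c_at^{1-p_a}$. This gives $J_{t,\eta}$. Proposition~\ref{prop:dc} yields
\begin{equation}\label{eq:mono}
\nu_{t,\eta}:=\nu(J_{t,\eta})\ \ge\ \nu_t:=\nu(J_t)\ \ge\ 1.
\end{equation}
Take $t$ small, and then $\eta$ small depending on $t$. Both matrices are then close to $J_0$ padded with zeros. By upper semicontinuity, $\nu(J_t^+)$ and $\nu(J_{t,\eta}^+)$ are less than one, and $\nu_t$, $\nu_{t,\eta}$ lie inside the disc. Hence both new networks satisfy $\nu(J^-)>\nu(J^+)$. Each of $J_t^-$ and $J_{t,\eta}^-$ has exactly $r$ eigenvalues in the disc. By minimality of $r$, these are all equal to $\nu_t$ and to $\nu_{t,\eta}$, respectively.

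\emph{Step 3: the limit $\eta\to0$.} Write
\[
J_{t,\eta}^-=\begin{pmatrix}J_t^-&\sqrt\eta\,L'\\ \sqrt\eta\,L&0\end{pmatrix},\quad H_t(s)=L(sI-J_t^-)^{-1}L'.
\]
Then $\det(sI-J^-_{t,\eta})=\det(sI-J^-_t)\det(sI-\eta H_t(s))$. Let $\varphi$ be analytic near the disc, with derivative $\dot\varphi$. The argument principle and integration by parts give
\begin{align*}
r\bigl(\varphi(\nu_{t,\eta})-\varphi(\nu_t)\bigr)
&=-\oint\dot\varphi(s)\log\det\Bigl(I-\frac{\eta}{s}H_t(s)\Bigr)ds\\
&=\eta\oint\frac{\dot\varphi(s)}{s}\tr H_t(s)\,ds+O(\eta^2).
\end{align*}
The choice $\varphi(s)=s$ shows that $\kappa_t=\lim_{\eta\to0}(\nu_{t,\eta}-\nu_t)/\eta$ exists, and $\kappa_t\ge0$ by~\eqref{eq:mono}. Taking $\dot\varphi(s)=sg(s)$ for an arbitrary polynomial $g$, we obtain
\begin{equation}\label{eq:res}
\oint g(s)\tr H_t(s)\,ds=r\nu_t\kappa_t\,g(\nu_t).
\end{equation}

\emph{Step 4: the limit $t\to0$.} Separate the old nodes from the chains by writing
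\[
J_t^-=\begin{pmatrix}J_0^-&tB'\\ tB&tZ\end{pmatrix},\qquad \Lambda=(sI-tZ)^{-1}.
\]
The matrices $L$ and $L'$ involve chain nodes only. Restricting them to these nodes, we have
\begin{multline*}
H_t=L\Lambda L'+\\(tL\Lambda B)(sI-J_0^--t^2B'\Lambda B)^{-1}(tB'\Lambda L').
\end{multline*}
The first term is analytic in the disc and does not contribute to~\eqref{eq:res}. In the expansion $\Lambda=\sum_{m\ge0}t^mZ^m/s^{m+1}$, the two ends of chain $a$ are first connected at $m=p_a-2$. Consequently, the trace of the second term converges uniformly on the circle to
\[
h_c(s)=\sum_{a,b}c_ac_b\,s^{2-p_a-p_b}h_{ab}(s),
\]
where
\[
h_{ab}(s)=\tfrac12\tr\bigl(G_{oo}(s)(F_b'F_a+F_a'F_b)_{\tau\tau}\bigr).
\]
Now~\eqref{eq:res} with $g=1$ shows that $r\nu_t\kappa_t$ tends to a limit $\rho(c)\ge0$. Since $\nu_t\to1$, we get $\oint gh_c\,ds=\rho(c)g(1)$ for every polynomial $g$. Thus $h_c$ has at most a simple pole at $1$, with residue $\rho(c)$.

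This holds for all $c\ge0$, and a quadratic form is determined by its values on the orthant. Hence each $h_{ab}$ has at most a simple pole at $1$. The powers of $s$ therefore do not affect the residues, and $\rho(c)=\psi(F'(c)F(c))$. This proves~\eqref{eq:psi}.

Under the additional hypothesis, Proposition~\ref{prop:dc} shows that $\nu_{t,\eta}$ is nondecreasing in each $c_a$. As $\nu_t$ does not depend on $c$, the same holds for $\kappa_t$ and for $\rho(c)$.
\end{pf}

The coefficients in~\eqref{eq:psi} are nonnegative. We show next that, in the absence of invariant cones, this is no restriction. Let $\cC$ be the convex cone of all pairs $(F(c),F'(c))$. It is closed under the operations
\[
(F,F')(H,H')=(FH,H'F'),\qquad (F,F')^\dagger=(F',F),
\]
which correspond to concatenation and reversal of paths. We write $\one=(I,I)$, and let a pair act on $V$ through its first component.

\begin{prop}\label{prop:sign}
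If no factor in the second group is monotone, then $\cC$ is a linear space containing $\one$. Each of its elements can be represented using only paths of lengths at least two.
\end{prop}
\begin{pf}
Let $0\ne x\in V^f$. We claim that $\cC x=V^f$. The closure $K$ of $\cC x$ is a product over the types of closed convex cones, and is preserved by all links. Hence $K-K$ and $K\cap(-K)$ are invariant families. If $K=\{0\}$, then the common kernel of the links is a nonzero invariant family. All links of $f$ then vanish, so $f$ is monotone, which is excluded. Thus $K-K=V^f$. If $K\cap(-K)=\{0\}$, then $K$ is proper and $f$ is again monotone. Therefore $K=V^f$. A dense convex subset of $V^f$ is the whole space, which proves the claim.

In particular, $bx=-x$ for some $b\in\cC$, so that $\one+b$ annihilates $x$. The set $\one+\cC$ is closed under products and preserves every $V^f$. Take a basis of $V$ made of bases of the $V^f$. Annihilating the images of the basis vectors one after another, we find $b\in\cC$ with $\one+b=(0,X)$ for some $X$. Then $(\one+b)(\one+b^\dagger)=(0,0)$, and hence
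\[
-\one=b+b^\dagger+bb^\dagger\in\cC.
\]
Multiplication by $-\one$ shows that $\cC$ is a linear space containing $\one$. Multiplying an element by $-\one$ twice represents it by paths of lengths at least three.
\end{pf}

We arrive at the main result for general libraries.

\begin{thm}\label{thm:comp}
A library is robust if and only if, for each of its networks,
\begin{equation}\label{eq:exact}
A\text{ is Hurwitz}\iff\cM(A)\text{ is Hurwitz}.
\end{equation}
In particular, \eqref{eq:exact} holds for every separable library.
\end{thm}
\begin{pf}
The operations (R1) and (R2) multiply each $J^f$ by $t$ or leave it unchanged. Note that $TA$ is similar to the network $T^{1/2}AT^{1/2}$. Deleting a node does not increase $\nu(J^f)$ for a monotone or reciprocal factor. Thus~\eqref{eq:exact} implies robustness.

Conversely, let $\cL$ be robust. Put the monotone and the reciprocal factors of $\cL^{\rm st}$ in the first group and all others in the second. By Proposition~\ref{prop:dc}, it suffices to show that $\nu(J^-)\le\nu(J^+)$ for every network. Suppose this fails. By Propositions~\ref{prop:gadget} and~\ref{prop:sign}, $\cC$ is a real algebra with unit $\one$, and $\psi(F'F)\ge0$ for all $(F,F')\in\cC$. The symmetric bilinear form
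\[
\langle(F,F'),(H,H')\rangle=\psi(F'H+H'F)
\]
on $\cC$ is therefore positive semidefinite. It satisfies $\langle\one,\one\rangle>0$ and $\langle bu,v\rangle=\langle u,b^\dagger v\rangle$. Its null space is thus a left ideal. The quotient is a nonzero Euclidean space on which $\cC$ acts, with $b^\dagger$ acting as the adjoint of $b$. Let $\cH$ be an irreducible submodule of this quotient.

For each factor $f$ in the second group, let $\cI_f$ be the ideal of elements of $\cC$ that annihilate $V^f$. The intersection of all $\cI_f$ and $\cI_f^\dagger$ is zero, and so is their product. An ideal $\cI$ satisfies either $\cI\cH=0$ or $\cI\cH=\cH$, so one of these ideals annihilates $\cH$. Taking adjoints if necessary, $\cI_f\cH=0$ for some $f$.

The algebra $\cC/\cI_f$ acts faithfully on $V^f$, and irreducibly by the claim in the proof of Proposition~\ref{prop:sign}. By Wedderburn's theorem, it is simple and has only one irreducible module up to isomorphism. Hence $V^f\cong\cH$. This gives an inner product on $V^f$ in which $S'$ is the adjoint of $S$ for every link.

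Finally, let $E_\tau$ be the projection onto the type $\tau$. Keeping only the paths from $\tau$ to $\tau$ in a representation of $\one$ shows that $(E_\tau,E_\tau)\in\cC$. The projections $E_\tau$ are thus self-adjoint, and the inner product has the form $\diag{P_\tau}$. So $f$ is reciprocal, which contradicts the choice of the second group.
\end{pf}

\subsection{Classification of Irreducible Libraries}\label{ss:class}
If $\cL^{\rm st}$ has no monotone or reciprocal factor, then $\cM(A)$ is empty, and~\eqref{eq:exact} says that all networks are stable. This is where passivity enters. The proof of the next result is in the Appendix.

\begin{prop}\label{prop:passive}
If all networks of $\cL$ are $\alpha$-diagonally stable, then every factor of $\cL$ is passive. Moreover, an irreducible library is passive as soon as~\eqref{eq:passive} has a solution with $P_\tau\succeq0$ not all zero.
\end{prop}

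To pass from static gains to the state space, we need the links to reach all states.

\begin{defn}
A library is \emph{state-coupled} if, for every type $\tau$, either $D_\tau$ is a multiple of $I$, or there is a link $(\beta I,\beta'I)$ from $\tau$ to $\tau$ with $\beta\ne0$.
\end{defn}

This assumption favours none of the three classes. They are preserved by adding the links $(I,0)$, $(I,I)$ and $(I,-I)$, respectively.

\begin{thm}\label{thm:class}
Let $\cL$ be irreducible and state-coupled. Then $\cL_a$ is separable for every $a>0$ if and only if $\cL$ is monotone, reciprocal or passive.
\end{thm}
\begin{pf}
Sufficiency follows from Proposition~\ref{prop:suff}, since damping preserves the three properties. For necessity, fix $a>0$ and let $R_\tau=(aI-D_\tau)^{-1}$. Its eigenvalues have positive real parts. A family that is invariant for $\cL_a^{\rm st}$ is invariant under every $R_\tau$, because $\cL$ is state-coupled. It is then invariant under $R_\tau^{-1}$, and hence under all $D_\tau$ and $S$. Thus $\cL_a^{\rm st}$ is irreducible. By Theorem~\ref{thm:comp} and Proposition~\ref{prop:passive}, either $\cL_a^{\rm st}$ is reciprocal, or $\cL_a^{\rm st}$ is monotone, or $\cL_a$ is passive.

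Suppose that $\cL_a^{\rm st}$ is reciprocal for some $a$, with matrices $P_\tau$, and put $Q_\tau=P_\tau R_\tau$. Then $Q_\tau S=S'^\ast Q_\sigma^\ast$ for all links of $\cL$. A link $(\beta I,\beta'I)$ gives $\beta Q_\tau=\beta'Q_\tau^\ast$. Multiplying by $P_\tau^{-1}$ and taking traces yields $\beta=\beta'$, so $Q_\tau$ is symmetric. This is also clear if $D_\tau$ is a multiple of $I$. The eigenvalues of $P_\tau^{-1}Q_\tau=R_\tau$ show that $Q_\tau\succ0$. Since $Q_\tau D_\tau=aQ_\tau-P_\tau$ is symmetric, $\cL$ is reciprocal.

Otherwise, one of the two other alternatives holds for each $a$. We claim that the same one holds for all $a$. If all $D_\tau$ are multiples of $I$, then monotonicity of $\cL_a^{\rm st}$ does not depend on $a$, and the claim follows. If there is a link $(\beta I,\beta'I)$ with $\beta\ne0$, then monotonicity of some $\cL_a^{\rm st}$ forces $\beta>0$ and $\beta'\ge0$, by Proposition~\ref{prop:cones}~i). Passivity of some $\cL_b$ forces $\beta+\beta'=0$. These are incompatible, which proves the claim.

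If $\cL_a$ is passive for all $a>0$, normalise $\sum_\tau\tr P_\tau=1$ and take a limit as $a\to0$. By Proposition~\ref{prop:passive}, $\cL$ is passive.

It remains to treat the case where $\cL_a^{\rm st}$ is monotone for all $a$. Regard all matrices as operators on $\bigoplus_\tau\R^{k_\tau}$, extended by zero. The product of the cones for $\cL_a^{\rm st}$ is preserved by all $aR_\tau S$, and also by all $aR_\tau$, since $\beta>0$. Choose unit vectors $x_a$ and $y_a$ in this cone and in its dual, both supported on one fixed type. Let $x$, $y$ be their limits along a sequence $a\to\infty$. We have
\[
aR_\tau S\to S,\qquad (aR_\tau)^{\lfloor at\rfloor+1}\to e^{tD_\tau}\quad(t\ge0).
\]
Hence $y^\ast Xx\ge0$ for every product $X$ of the matrices $S$ and $e^{tD_\tau}$. Let $K$ be the closed convex cone generated by these vectors $Xx$. It is a product of cones $K_\tau$, is preserved by all $S$ and $e^{tD_\tau}$, contains $x$, and lies in a half-space. The families $K-K$ and $K\cap(-K)$ are invariant, so irreducibility makes $K$ proper. By Proposition~\ref{prop:cones}~ii), $\cL$ is monotone.
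\end{pf}

\subsection{Exactness of Decoupled Stability Tests}\label{ss:lmi}
The LMIs~\eqref{eq:lmi} tolerate the weakening of individual links. This leaves only one of the three mechanisms.

\begin{thm}\label{thm:lmi}
i) If every Hurwitz network of $\cL$ satisfies~\eqref{eq:lmi}, then~\eqref{eq:exact} holds with only the monotone factors retained in $\cM(A)$.

ii) Let $\cL$ be irreducible and state-coupled. Then every Hurwitz network of every $\cL_a$, $a>0$, satisfies~\eqref{eq:lmi} if and only if $\cL$ is monotone.
\end{thm}
\begin{pf}
i) Put the monotone factors in the first group and all others in the second. Suppose that $\nu(J^-)>\nu(J^+)$ for some network. By Proposition~\ref{prop:sign}, there is one family of paths of lengths at least two with coefficients $c\ge0$ representing $\one$ and $\tilde c\ge0$ representing $-\one$. Then $c+\tilde c$ represents zero. The last part of Proposition~\ref{prop:gadget} gives $\psi(I)\le\psi(0)=0$, a contradiction.

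ii) Sufficiency is in Proposition~\ref{prop:suff}. For necessity, by the last paragraph of the proof of Theorem~\ref{thm:class}, it suffices to show that every $\cL_a^{\rm st}$ is monotone. Suppose that one is not. It is irreducible, so by i) all networks of $\cL_a$ are Hurwitz and hence satisfy~\eqref{eq:lmi}. Replace each link $(S,S')$ of $\cL_a$ by $(S,0)$ and $(0,S')$. The new library is irreducible, and all its networks still satisfy~\eqref{eq:lmi}. It is passive by Proposition~\ref{prop:passive}, so $P_\tau S=0$ for every link. All links then vanish and $\cL_a^{\rm st}$ is monotone, a contradiction.
\end{pf}

\section{Examples}\label{s:ex}
\emph{Example 1.} Let $\Sigma\subseteq\R^2$ be closed under nonnegative scaling and under exchange of the coordinates. Consider all matrices, of all sizes, with negative diagonal entries and $(a_{ij},a_{ji})\in\Sigma$ for $i\ne j$. Apply Theorem~\ref{thm:class} to the finite subsets of $\Sigma$. It shows that stability and diagonal stability coincide on this class if and only if $\Sigma$ is contained in the nonnegative quadrant, in the diagonal or in the antidiagonal. The off-diagonal parts must thus be all nonnegative, all symmetric or all skew-symmetric. The mechanisms cannot be mixed. For instance,
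\[
\begin{pmatrix}-1&2&0\\2&-1&3\\0&-3&-1\end{pmatrix}
\]
has the eigenvalues $-1$ and $-1\pm\imath\sqrt5$, but becomes unstable when the third node is deleted. Approximate symmetry does not suffice either: the class generated by $(-1,-1-\varepsilon)$ fails for every $\varepsilon>0$.

\emph{Example 2.} The comparison method of~\cite{SZP17} produces reducible separable libraries. Take any library with matrices $\tilde D_\tau$ and $\tilde S$, scaled so that $\|(sI-\tilde D_\tau)^{-1}\|_{\mathbb H_\infty}\le1$, and set
\[
D_\tau=\diag{-1,\tilde D_\tau},\qquad S=\diag{\|\tilde S\|_2,\tilde S}.
\]
A network is then the direct sum of a Metzler matrix and a network $\tilde A$ of the original library. The Metzler matrix bounds the comparison matrix of $\tilde A$ from~\cite{SZP17} entrywise. If it is Hurwitz, then both summands are $\alpha$-diagonally stable by~\cite{SZP17}. The enlarged library is thus separable, although it can have arbitrary factors. Taking all $\tilde D_\tau=-I$, with a non-separable scalar library from Example~1, gives a state-coupled library that is separable at all damping levels and belongs to none of the three classes. So irreducibility is needed in Theorem~\ref{thm:class}.

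\emph{Example 3.} State coupling is needed as well. Take one type with $D=N-2I$, where $Nx=(x_3,x_1,x_2)^\ast$, and the links $\pm(e_1e_1^\ast,e_1e_1^\ast)$. This library is irreducible. It is not monotone, as the links have both signs. It is not reciprocal, as $D$ has non-real eigenvalues. It is not passive, as~\eqref{eq:passive} would force $e_1^\ast Pe_1=0$.

Nevertheless, every $\cL_a$ is separable. Put $b=2+a$ and $\phi(s)=s+b-(s+b)^{-2}$, and let $W$ be the symmetric matrix of signed link weights of a Hurwitz network $A$. The matrix $\diag{w_i\phi(s/w_i)}-W$ is nonsingular for real $s\ge0$ and positive definite for large $s$. Hence $\Phi=\diag{w_i\phi(0)}-W\succ0$. Let all $P_i=\diag{1,1/b,b}$. Put $y_i=x_{i1}$ and $\xi_i=(b^{-3/2}x_{i1},b^{-1/2}x_{i2},b^{1/2}x_{i3})$. Then
\[
x^\ast PAx=-y^\ast\Phi y-\frac b2\sum_iw_i\sum_{l<m}(\xi_{il}-\xi_{im})^2<0
\]
for $x\ne0$. In agreement with Theorem~\ref{thm:comp}, stability is decided by a reciprocal factor of the static library.

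\section{Conclusion}\label{s:con}
We have shown that, for finite libraries with arbitrary wiring, link weights and time scales, block-diagonal Lyapunov functions can be non-conservative only if stability is decided by a monotone or reciprocal comparison matrix, and that unconditional block-diagonal stability forces passive factors. For irreducible state-coupled libraries with added damping, the three classical classes form the complete list. Less conservative classes must therefore rely on something outside this setting, such as a restricted topology, fixed time scales, dominated factors or states hidden from the links. For libraries that are reducible or not state-coupled, we have characterised robustness, but our conditions for separability are only necessary.

\begin{thebibliography}{99}
\bibitem{BP} A.~Berman and R.~J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.
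\bibitem{Rantzer} A.~Rantzer, ``Scalable control of positive systems,'' \emph{Eur. J. Control}, vol.~24, pp. 72--80, 2015.
\bibitem{Willems} J.~C. Willems, ``Dissipative dynamical systems, Parts I and II,'' \emph{Arch. Ration. Mech. Anal.}, vol.~45, pp. 321--393, 1972.
\bibitem{SZP17} A.~Sootla, Y.~Zheng, and A.~Papachristodoulou, ``Block-diagonal solutions to Lyapunov inequalities and generalisations of diagonal dominance,'' in \emph{Proc. IEEE Conf. Decision Control}, 2017, arXiv:1709.06809.
\bibitem{SZP19} A.~Sootla, Y.~Zheng, and A.~Papachristodoulou, ``On the existence of block-diagonal solutions to Lyapunov and $\mathcal H_\infty$ Riccati inequalities,'' arXiv:1910.02469, 2019.
\bibitem{Furieri} L.~Furieri, Y.~Zheng, A.~Papachristodoulou, and M.~Kamgarpour, ``On separable quadratic Lyapunov functions for convex design of distributed controllers,'' arXiv:1903.04096, 2019.
\bibitem{Dalin} O.~Dalin, A.~Ovseevich, and M.~Margaliot, ``On special quadratic Lyapunov functions for linear dynamical systems with an invariant cone,'' arXiv:2309.11255, 2023.
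\bibitem{Vladu} E.~Vladu, ``Stability and performance analysis on self-dual cones,'' arXiv:2411.12100, 2024.
\bibitem{Mason} O.~Mason, ``A note on diffusive solutions of the Lyapunov and Riccati inequalities for quasi-monotone (QM) mappings on cones,'' arXiv:2602.17828, 2026.
\bibitem{KvdS} S.~Z. Khong and A.~van der Schaft, ``The converse of the passivity and small-gain theorems for input-output maps,'' arXiv:1707.00148, 2017.
\bibitem{JN} A.~Joki\'c and I.~Naki\'c, ``On structured Lyapunov functions and dissipativity in interconnected LTI systems,'' arXiv:1905.05854, 2019.
\bibitem{ES} G.~M. Engel and H.~Schneider, ``The Hadamard--Fischer inequality for a class of matrices defined by eigenvalue monotonicity,'' \emph{Linear Multilinear Algebra}, vol.~4, pp. 155--176, 1976.
\bibitem{CM} T.~Cubitt and A.~Montanaro, ``Complexity classification of local Hamiltonian problems,'' \emph{SIAM J. Comput.}, vol.~45, pp. 268--316, 2016.
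\bibitem{Protasov} V.~Yu. Protasov, ``When do several linear operators share an invariant cone?'' \emph{Linear Algebra Appl.}, vol. 433, pp. 781--789, 2010.
\bibitem{SV} H.~Schneider and M.~Vidyasagar, ``Cross-positive matrices,'' \emph{SIAM J. Numer. Anal.}, vol.~7, pp. 508--519, 1970.
\bibitem{BBP} G.~P. Barker, A.~Berman, and R.~J. Plemmons, ``Positive diagonal solutions to the Lyapunov equations,'' \emph{Linear Multilinear Algebra}, vol.~5, pp. 249--256, 1978.
\end{thebibliography}

\section*{Appendix}
\begin{pfof}{Proposition~\ref{prop:suff}}
Let $P=\diag{P_{\tau(i)}}$. In the reciprocal case $PA$ is symmetric, so it is negative definite if $A$ is Hurwitz. In the passive case $PA+A^\ast P$ is block-diagonal, and it is negative definite for networks of $\cL_a$.

For the monotone case we adapt the duality argument of~\cite{BBP}. A Hurwitz network $A$ is cross-positive on the product $K$ of the cones $K_i=K_{\tau(i)}$. Take $d$ as in Proposition~\ref{prop:cones}. Since the $A_{ii}$ are Hurwitz, any symmetric solution to~\eqref{eq:lmi} has $P_i\succ0$. Suppose that there is none. Apply the theorem of alternatives to~\eqref{eq:lmi} with all inequalities made strict. It gives $X_i\succeq0$, not all zero, and $Y_{ij}$ with $Y_{ii}=X_i$, such that
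\[
\begin{pmatrix}X_i&Y_{ij}^\ast\\Y_{ij}&X_j\end{pmatrix}\succeq0,\qquad \sum_j\bigl(A_{ij}Y_{ij}+Y_{ij}^\ast A_{ij}^\ast\bigr)=0.
\]
Scale these matrices so that the maximum of $f^\ast X_if$, over all $i$ and all $f\in K_i^\vee$ with $f^\ast d_i=1$, equals one. Fix a maximising pair $i$, $f$. For $g\in K_j^\vee$, the Cauchy--Schwarz inequality gives
\[
g^\ast Y_{ij}f\le(g^\ast X_jg)^{1/2}\le g^\ast d_j.
\]
Thus $z_j=d_j-Y_{ij}f\in K_j$ for all $j$, and $f^\ast z_i=0$. By cross-positivity, $0\le f^\ast\sum_jA_{ij}z_j=f^\ast(Ad)_i<0$, a contradiction.
\end{pfof}

\begin{pfof}{Proposition~\ref{prop:dc}}
By (R1), the set of $t\ge0$ for which $A(t)$ is Hurwitz is an interval $[0,t_0)$ with $0<t_0\le\infty$. For $t>0$, the matrix $A(t)$ is singular exactly when $1/t$ is an eigenvalue of $J$. It therefore suffices to show that $A(t_0)$ is singular if $t_0$ is finite. The last statement of the proposition then follows from (R3).

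Suppose that $t_0$ is finite, so that $n\ge2$, and that $A(t_0)$ is nonsingular. For $T$ as in (R2), the matrix $TA(t)$ is similar to the network $T^{1/2}A(t)T^{1/2}$. Applying (R2) with $T$ and with $T^{-1}$ shows that it is Hurwitz exactly for $t<t_0$. Hence every $TA(t_0)$ has an eigenvalue $\imath\omega$ with $\omega>0$. The real zero set of the polynomial
\[
q(\omega_1,\dots,\omega_n)=\det\bigl(\diag{\imath\omega_iI}-A(t_0)\bigr)
\]
thus meets every ray in the open positive orthant, and has dimension at least $n-1$.

Factor $q$ into irreducible complex polynomials. A factor that is not a multiple of a real polynomial is coprime to its complex conjugate. Its real zeros are zeros of both, and so form a set of dimension at most $n-2$. Therefore $q=fg$ with $f$ real and nonconstant.

Let $m_i$ be the size of $A_{ii}$. The polynomial $q$ has degree $m_i$ in $\omega_i$ and contains the monomial $\prod_i\omega_i^{m_i}$. Hence $f$ contains the monomial $\prod_i\omega_i^{d_i}$, where $d_i$ is its degree in $\omega_i$. Choose $i$ with $d_i\ge1$, and compare the coefficients of $\prod_{j\ne i}\omega_j^{m_j}$ in $q=fg$. We find that $\det(\imath\omega_iI-A_{ii})$ is divisible by a real polynomial of degree $d_i$. This is impossible, because $A_{ii}$ is Hurwitz and so all roots of this determinant have positive imaginary parts.
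\end{pfof}

\begin{pfof}{Proposition~\ref{prop:passive}}
We begin with the second statement. Let $P_\tau\succeq0$ satisfy~\eqref{eq:passive}, and let $P_\sigma x=0$. Then $P_\tau Sx=0$ for each link from $\sigma$ to $\tau$. The semidefinite form $P_\sigma D_\sigma+D_\sigma^\ast P_\sigma$ vanishes at $x$, so $x$ is in its kernel and $P_\sigma D_\sigma x=0$. The kernels of the $P_\tau$ thus form an invariant family. It is not the full one, and so it is zero by irreducibility.

For the first statement, note that $\alpha$-diagonal stability passes to the restriction to an invariant family. It passes to $A^\ast$ by inverting $P$, and hence to quotients. We may therefore assume that $\cL$ is irreducible.

Number the links $l=1,\dots,m$. Take nodes $(\tau,g)$, where $g$ runs over the integers modulo $2m+1$. If link $l$ goes from $\sigma$ to $\tau$, use it with weight $t$ to join $(\sigma,g)$ to $(\tau,g+l)$ for every $g$. No pair of nodes is used twice. Set all $w_i=1$. This network is invariant under shifts of $g$. Averaging a block-diagonal solution to~\eqref{eq:lyap} over the shifts gives one whose blocks $P_\tau(t)$ depend only on the type. Normalise it by $\sum_\tau\tr P_\tau(t)=1$.

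The diagonal blocks of the negative definite matrix in~\eqref{eq:lyap} are then bounded uniformly in $t$. So are its off-diagonal blocks, which equal $t(P_\tau(t)S+S'^\ast P_\sigma(t))$. A limit point of the $P_\tau(t)$ as $t\to\infty$ is thus a nonzero positive semidefinite solution to~\eqref{eq:passive}, and the second statement applies.
\end{pfof}
\end{document}
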